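# How Close Can a Safe Recommendation Dialogue Come to the Optimal One?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation dialogue is *safe* if no answers to the remaining questions could change the recommended cases. The usual yardstick for attribute selection is the shortest safe dialogue that could have been chosen with hindsight, but no strategy stays within a constant factor of it. We show that the attainable factor is governed by the *spread* of the hindsight dialogue, which is the factor within which its answers determine the best case's lead over each other case. For additive similarity measures, we give a deterministic strategy that asks at most $\kappa k$ questions whenever the user has a safe dialogue of length $k$ and spread $\kappa$. It is not told $k$ or $\kappa$, and the bound does not depend on the number of cases or attributes. For every integer $\kappa$, no deterministic strategy has a smaller factor. For regular similarity measures, a goal-driven variant achieves $2\kappa$ in time per question linear in the size of the library. The four strategies evaluated by McSherry have no bound at all in terms of $k$ and $\kappa$.

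## 1 Introduction

A conversational recommender learns a user's preferences one attribute at a time. McSherry [2003] determined exactly when such a dialogue can stop with no loss of solution quality. He also compared four attribute-selection strategies with the *optimal dialogue*, found by trying every order of questions on a user whose answers are known. On a library of personal computers, the best strategy was on average within 4% of this optimum. We ask when closeness to the optimal dialogue can be guaranteed, and by what strategy.

Comparing a strategy with the cheapest proof in hindsight is the framework of Charikar *et al.* [2002]. When the task is to find the largest of several sums, the worst-case results are negative. For choosing the cheapest of several sets with uncertain element weights, the best deterministic ratio grows linearly with the size of the sets [Erlebach *et al.*, 2016]. Megow and Schlöter [2023] obtain a polylogarithmic ratio by assuming independent random values from suitably balanced distributions. Recent work on certified model selection computes or approximates the hindsight optimum and measures heuristics against it [Kuboyama, 2026; Sui and Tang, 2026; Bui and Mai, 2026]. The last two of these papers also show that the ratio can be linear in the number of possible questions.

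We make no assumption about the distribution of users. Instead we take account of how decisively the hindsight dialogue settles the matter. After its questions have been answered, the best case's lead over each losing case is known to lie in an interval of positive numbers. The *spread* of the dialogue is the largest ratio between the two ends of such an interval.

Our main result is that a single strategy, for every user and every safe dialogue $S$ for that user, asks at most

$$\text{spread}(S)\times |S|$$

questions. It applies to any additive measure for which the extreme differences between two cases on each attribute are attained and known. For regular measures, which respect the triangle inequality, it has two simple consequences.

- If $S$ would still justify the recommendation when each importance weight is changed by up to a fraction $\delta$, the strategy asks at most $|S|/\delta$ questions.
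- If the weighted local similarities are integers and the weights are at most $W$, it asks at most $2Wk^2$ questions, where $k$ is the length of that user's optimal dialogue.

Among deterministic strategies, the first bound is best possible when $1/\delta$ is an integer, and the second is best possible up to a constant factor.

Several ingredients come from earlier work. Holding the benchmark to a stricter standard is a form of resource augmentation [Roughgarden, 2020]. Our way of turning a distribution over attributes into questions is the charging scheme of Cicalese and Laber [2011]. Attending to a candidate and its most dangerous rival is the idea behind the *current solution* strategy of Boutilier *et al.* [2006]. Our existence proof uses the minimax argument of Hart and Schmeidler [1989]. To our knowledge, the bound in terms of spread is new, as is the fact on which it rests: at every stage there is one distribution over the unasked attributes that gives probability at least $1/\kappa$ to every safe dialogue of spread $\kappa$, whichever case turns out to be best.

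Section 2 defines spread and proves the lower bounds. Section 3 constructs the distribution, and Section 4 derives the strategies and their guarantees. Section 5 shows that existing strategies have no such guarantees, and Section 6 concludes.

## 2 Safe Dialogues and Their Spread

### 2.1 Similarity Measures

A library has $N$ cases described by a set $A$ of $m$ attributes. Each attribute has a set of possible answers, and any combination of answers may occur. A query $Q$ gives an answer $\pi_a(Q)$ for each $a$ in some $A_Q\subseteq A$. A *completion* of $Q$ is an extension of it to all of $A$. The similarity of a case $C$ to $Q$ is

$$Sim(C,Q)=\sum_{a\in A_Q}s_a(C,\pi_a(Q)),$$

and the retrieval set $rs(Q)$ consists of the cases that maximize it. The scores $s_a(C,x)$ may be any real numbers. We assume only that each difference $s_a(C,x)-s_a(C',x)$ attains a maximum and a minimum over the answers $x$, and that these extremes are known.

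The measure is *regular* if $s_a(C,x)=w_a(1-d_a(\pi_a(C),x))$. Here $w_a>0$ is an importance weight, the value $\pi_a(C)$ of the case is a possible answer, and $d_a$ is a metric with values in $[0,1]$. For $X\subseteq A$ we then write

$$D_X(C,C')=\sum_{a\in X}w_a\,d_a(\pi_a(C),\pi_a(C')),$$

with $D_a$ for $D_{\{a\}}$. The *overlap* measure, in which distinct values are at distance 1, is regular.

**Definition 1** *A query is safe if all its completions have the same retrieval set.*

For a regular measure, this common set is $rs(Q)$. To see this, complete $Q$ with the values of any case in $rs(Q)$. That case is then retrieved, and no case outside $rs(Q)$ is. Definition 1 thus agrees with safe termination in [McSherry, 2003]. Throughout, a *strategy* may stop only at a safe query.

The *lead* of $C$ over $C'$ in a completion $Q^+$ is $Sim(C,Q^+)-Sim(C',Q^+)$. Let $G_Q(C,C')$ and $g_Q(C,C')$ be its greatest and least values over the completions of $Q$. In the terminology of Boutilier *et al.* [2006], $G_Q$ is pairwise maximum regret. Let $R_a(C,C')$ be the maximum minus the minimum of $s_a(C,x)-s_a(C',x)$, and let $R_X=\sum_{a\in X}R_a$. We always write $U=A-A_Q$ for the unasked attributes.

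**Proposition 1** *For any query $Q$ and cases $C,C',C''$:*

*(a) $R_U(C,C')=G_Q(C,C')-g_Q(C,C')=G_Q(C,C')+G_Q(C',C)$.*

*(b) Each $R_X$ is symmetric and satisfies the triangle inequality, and $G_Q(C,C'')\le G_Q(C,C')+G_Q(C',C'')$.*

*(c) If $Q'$ extends $Q$, then $g_Q\le g_{Q'}\le G_{Q'}\le G_Q$.*

*(d) If the measure is regular, then $R_X=2D_X$ and*
$$G_Q(C,C')=Sim(C,Q)-Sim(C',Q)+D_U(C,C').$$

**Proof** The unasked attributes can be optimized separately and $g_Q(C,C')=-G_Q(C',C)$, which gives (a). The maximum of a sum is at most the sum of the maxima, which gives (b). Every completion of $Q'$ is a completion of $Q$, which gives (c). Part (d) is the calculation behind Theorem 3 of [McSherry, 2003]. The triangle inequality confines $s_a(C,x)-s_a(C',x)$ to the interval $[-D_a(C,C'),D_a(C,C')]$, and the ends are attained at $x=\pi_a(C')$ and $x=\pi_a(C)$. □

### 2.2 The Spread of a Dialogue

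A user is represented by a full-length query $Q^*$. We write $C^*$ for a case in $rs(Q^*)$ and $Q_S$ for the restriction of $Q^*$ to $S\subseteq A$. The set $S$ is a *safe dialogue* for this user if $Q_S$ is safe. An *optimal dialogue* is a safe dialogue of least size.

**Definition 2** *The spread of a safe dialogue $S$ is*

$$\kappa(S)=\max_{C\notin rs(Q^*)}\frac{G_{Q_S}(C^*,C)}{g_{Q_S}(C^*,C)},$$

*or 1 if all cases belong to $rs(Q^*)$.*

The denominators are positive because $S$ is safe. Cases in $rs(Q^*)$ tie in every completion of $Q_S$, so the choice of $C^*$ does not matter. With $\varepsilon=1/\kappa(S)\in(0,1]$ we therefore have

$$g_{Q_S}(C^*,C)\ \ge\ \varepsilon\,G_{Q_S}(C^*,C)\quad\text{for every case } C. \tag{1}$$

For a regular measure, the ratio in Definition 2 is $(\ell+D)/(\ell-D)$, where $\ell=Sim(C^*,Q_S)-Sim(C,Q_S)$ and $D=D_{A-S}(C^*,C)$. McSherry's dominance criterion is $\ell>D$. A dialogue in which $\ell\ge 2D$ for every losing case has spread at most 3.

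### 2.3 What Can Any Strategy Achieve?

The following lower bound uses the familiar difficulty of finding one useful answer among many. It repeats that difficulty several times while keeping the spread fixed.

**Theorem 1** *Let $h,W,n$ be positive integers and let $M=hW$. There is a library of $n+1$ cases, with the overlap measure and weights 1 and $W$, and a family of users such that:*

*(a) each user has an optimal dialogue of length $h+n$ and spread $M$;*

*(b) every deterministic strategy asks one of these users $h+nM$ questions;*

*(c) every randomized strategy asks one of them at least $h+n(M+1)/2$ questions in expectation.*

**Proof** All attributes take the values 0 and 1. There are $h$ *shared* attributes of weight $W$, and $n$ disjoint *blocks*, each of $M$ attributes of weight 1. Case $C_0$ is 0 everywhere. For $1\le i\le n$, case $C_i$ is 1 on the shared attributes and on block $i$, and 0 elsewhere. A user in the family answers 0 on the shared attributes and on exactly one attribute in each block, and 1 elsewhere. Let $S$ be the set of the $h+n$ attributes answered 0.

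For such a user, $C_0$ leads each $C_i$ by $M+1-(M-1)=2$. Changing any one answer in $S$ reduces one of these leads to zero or less, and so changes the retrieval set. Every safe dialogue therefore contains $S$. Given $Q_S$, each lead ranges from 2 to $2M$, so $S$ is safe and has spread $M$. This proves (a).

For (b), answer 0 on the shared attributes. In each block answer 1 until a single attribute remains, and answer 0 on that one. If the strategy stopped with an attribute unasked, its answers would be consistent with a user whose set $S$ contains that attribute. So it must ask everything.

For (c), place the zero in each block uniformly and independently. Fix the strategy's random choices and the zeros outside block $i$. Until it finds the zero in block $i$, the strategy examines that block in a fixed order. It must find this zero, so it asks at least $(M+1)/2$ questions in the block on average. Summing over the blocks and adding the shared attributes gives (c). □

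With $h=n=1$, two cases already rule out a constant ratio to the optimal dialogue. With $h=1$ and $n\to\infty$, the ratio to an optimal dialogue of spread $M$ approaches $M$ for deterministic strategies, and is at least $(M+1)/2$ in the limit for randomized ones.

## 3 Locating the Questions That Matter

A strategy knows neither the user's short safe dialogues nor the case they lead to. We show that it can still assign *shares* $\rho_a\ge0$ to the unasked attributes, summing to 1, so that every safe dialogue of small spread receives a large total share. We write $\rho(X)=\sum_{a\in X}\rho_a$.

In this section $Q$ is the current query, $Q^*$ is any completion of it, $S$ is any safe dialogue for $Q^*$, and $\varepsilon=1/\kappa(S)$. We divide $U$ into

$$T=U\cap S\qquad\text{and}\qquad V=U-S.$$

**Lemma 1** *For every case $C$, $\ R_V(C^*,C)\le(1-\varepsilon)\,G_Q(C^*,C)$.*

**Proof** Let $Q'$ be the restriction of $Q^*$ to $A_Q\cup S$. It extends both $Q$ and $Q_S$, and its set of unasked attributes is $V$. All quantities below refer to the pair $(C^*,C)$. By Proposition 1(c) and (1),

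$$g_{Q'}\ge g_{Q_S}\ge\varepsilon G_{Q_S}\ge\varepsilon G_{Q'}.$$

Hence $R_V=G_{Q'}-g_{Q'}\le(1-\varepsilon)G_{Q'}\le(1-\varepsilon)G_Q$. □

Lemma 1 concerns pairs that include the unknown case $C^*$. The next definition allows us to transfer it to pairs that we choose.

**Definition 3** *A balanced pairing for $Q$ assigns numbers $\lambda(C,C')\ge0$ to the ordered pairs of cases so that*

$$\sum_{C,C'}\lambda(C,C')\,R_U(C,C')=1$$

*and, for every case $B$,*

$$\sum_{C,C'}\lambda(C,C')\,\bigl(G_Q(B,C)+G_Q(B,C')\bigr)\le1.$$

*Its shares are $\rho_a=\sum_{C,C'}\lambda(C,C')R_a(C,C')$ for $a\in U$.*

By Proposition 1(a), this says that, on average, no case threatens the members of a pair more than they threaten each other.

**Lemma 2** *Every query that is not safe has a balanced pairing.*

**Proof** Write $G$ for $G_Q$. Consider the zero-sum game in which one player chooses a pair $(C,C')$, the other chooses a case $B$, and the first pays the second

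$$F=G(B,C)+G(B,C')-G(C,C')-G(C',C).$$

If $B$ is drawn from any given distribution, the first player can draw $C$ and $C'$ independently from that same distribution. The four values of $G$ then have equal expectations, so $E[F]=0$. By the minimax theorem, there is a distribution $p$ on pairs such that

$$E_p[G(B,C)+G(B,C')]\le E_p[R_U(C,C')]\quad\text{for every } B. \tag{2}$$

If the right side is positive, dividing $p$ by it gives a balanced pairing.

Suppose it is zero, and let $L$ be a member of a pair that has positive probability. Take any completion $Q^+$ and any $B\in rs(Q^+)$. For every case $C$,

$$G(B,C)\ge Sim(B,Q^+)-Sim(C,Q^+)\ge0.$$

So (2) forces $G(B,L)=0$, and hence $L\in rs(Q^+)$. Thus $L$ is retrieved in every completion, which means that $G(B,L)\le0$ for all cases $B$.

Since $Q$ is not safe, some case $K$ is retrieved in one completion and not in another. Then $G(K,L)=0$ and $G(L,K)>0$, so $R_U(L,K)=G(L,K)>0$. For every $B$, Proposition 1(b) gives

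$$G(B,L)+G(B,K)\le 2G(B,L)+G(L,K)\le R_U(L,K).$$

Assigning $1/R_U(L,K)$ to $(L,K)$ and zero to all other pairs gives a balanced pairing. □

**Theorem 2** *The shares of any balanced pairing for $Q$ satisfy $\rho(T)\ge\varepsilon$.*

**Proof** By Proposition 1(b) and Lemma 1, every pair satisfies

$$R_V(C,C')\le R_V(C^*,C)+R_V(C^*,C')\le(1-\varepsilon)\bigl(G_Q(C^*,C)+G_Q(C^*,C')\bigr).$$

Multiply by $\lambda(C,C')$, sum over the pairs, and apply Definition 3 with $B=C^*$. This gives $\rho(V)\le1-\varepsilon$, while $\rho(T)+\rho(V)=1$. □

A balanced pairing can be found by linear programming. For regular measures there are two cheaper ways to obtain shares. As in McSherry's goal-driven strategies, let the *target* $C_t$ be any case in $rs(Q)$. We call $C_r$ a *strongest rival* if it maximizes $G_Q(C_r,C_t)$ over the library and $D_U(C_t,C_r)>0$.

**Lemma 3** *If the measure is regular and $Q$ is not safe, then the target has a strongest rival.*

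**Proof** A case $C$ with $D_U(C_t,C)=0$ has the same lead over $C_t$ in every completion, and this lead is at most zero. If all other cases had $G_Q(C,C_t)<0$, none of them would ever be retrieved and $Q$ would be safe. So some case with $D_U(C_t,C)>0$ has $G_Q(C,C_t)\ge0$, and the maximum over the library is attained among such cases. □

**Proposition 2** *Suppose the measure is regular and $Q$ is not safe. Among the pairs with $D_U(C,C')>0$, choose one that maximizes*

$$\Phi(C,C')=Sim(C,Q)+Sim(C',Q)+D_U(C,C').$$

*Assigning $1/R_U(C,C')$ to this pair alone gives a balanced pairing.*

**Proof** A pair with $D_U=0$ has $\Phi\le2\,Sim(C_t,Q)$. For a strongest rival,

$$\Phi(C_r,C_t)=G_Q(C_r,C_t)+2\,Sim(C_t,Q)\ge2\,Sim(C_t,Q).$$

So the chosen pair maximizes $\Phi$ over all pairs. Since $G_Q(B,C)=\Phi(B,C)-2\,Sim(C,Q)$, every $B$ satisfies

$$G_Q(B,C)+G_Q(B,C')\le2\Phi(C,C')-2\,Sim(C,Q)-2\,Sim(C',Q)=R_U(C,C').\quad\square$$

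Finding this pair takes time quadratic in $N$. The target and its strongest rival can be found in linear time, and they lose less than a factor of two.

**Theorem 3** *If the measure is regular and $C_r$ is a strongest rival of $C_t$, then the shares $\rho_a=D_a(C_t,C_r)/D_U(C_t,C_r)$ satisfy $\rho(T)\ge\varepsilon(1+\varepsilon)/2$.*

**Proof** Put

$$d=D_U(C_t,C_r),\quad y=D_T(C_t,C_r),\quad u=G_Q(C^*,C_t),\quad v=G_Q(C^*,C_r).$$

By the choice of $C_r$, and because $C_t\in rs(Q)$,

$$u\le G_Q(C_r,C_t)\le d. \tag{3}$$

The triangle inequality and Lemma 1 give $2(d-y)=R_V(C_t,C_r)\le(1-\varepsilon)(u+v)$. With (3), this yields

$$2y\ge(1+\varepsilon)d-(1-\varepsilon)v. \tag{4}$$

For $a\in U$, let $z_a=D_a(C^*,C_r)+D_a(C_t,C_r)-D_a(C^*,C_t)$. By the triangle inequality, $z_a\le2D_a(C_t,C_r)$ and $z_a\le2D_a(C^*,C_r)$. Using the first bound on $T$, and the second with Lemma 1 on $V$, we obtain

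$$\sum_{a\in U}z_a\le2y+(1-\varepsilon)v.$$

By Proposition 1(d) and (3),

$$\sum_{a\in U}z_a=v+G_Q(C_r,C_t)-u\ge v.$$

Hence

$$2y\ge\varepsilon v. \tag{5}$$

Adding $\varepsilon$ times (4) to $1-\varepsilon$ times (5) gives $2y\ge\varepsilon(1+\varepsilon)d$. □

## 4 Bounding the Length of the Dialogue

We now turn shares into questions. At no extra effort, we can give each question a cost $c_a>0$ and write $c(S)=\sum_{a\in S}c_a$. Dialogue length is the case $c_a=1$.

Following Cicalese and Laber [2011], we let each unasked attribute accumulate credit at a rate equal to its share, and ask about it once its credit has reached its cost (Figure 1). Credit is kept when the shares change.

```
algorithm CREDIT
begin
    Q ← ∅;  credit(a) ← 0 for all a ∈ A
    while Q is not safe do
        compute shares ρ(a) for the unasked attributes
        among those with ρ(a) > 0, let a° minimize
            (c(a) − credit(a)) / ρ(a), and let τ be the minimum
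        credit(a) ← credit(a) + τ ρ(a) for all unasked a
        ask about a° and add the answer to Q
    end while
    recommend the common retrieval set of the completions of Q
end
```

Figure 1. Turning shares into questions.

We call the algorithm PAIRED when it uses the shares of a balanced pairing, and RIVAL when it uses those of Theorem 3. Lemmas 2 and 3 show that shares are available whenever they are needed. Each round asks a new question, so there are at most $m$ rounds.

**Theorem 4** *For every library, user and choice of positive costs, and for every safe dialogue $S$ for that user, with spread $\kappa=\kappa(S)$:*

*(a) the questions asked by PAIRED cost at most $\kappa\,c(S)$;*

*(b) if the measure is regular, the questions asked by RIVAL cost at most $\dfrac{2\kappa^2}{\kappa+1}\,c(S)\le2\kappa\,c(S)$.*

*For each positive integer $\kappa$, no deterministic strategy achieves a smaller factor than that in (a), and no randomized strategy achieves a factor below $(\kappa+1)/2$ in expectation. This holds even for unit costs and the overlap measure.*

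**Proof** Suppose $\rho(U\cap S)\ge\beta$ in every round, and let $\Theta$ be the sum of the steps $\tau$ over all rounds. The shares sum to 1, so the total credit issued is $\Theta$. Every attribute asked has credit equal to its cost, so the questions cost at most $\Theta$.

The attributes in $S$ receive credit at least $\beta\Theta$ in total. By the choice of $\tau$, no attribute's credit ever exceeds its cost. Hence $\beta\Theta\le c(S)$, and the questions cost at most $c(S)/\beta$.

Theorem 2 gives $\beta=1/\kappa$ for PAIRED. Theorem 3 gives $\beta=(\kappa+1)/(2\kappa^2)$ for RIVAL. The lower bounds follow from Theorem 1 with $h=1$, $W=\kappa$ and $n\to\infty$. □

Neither algorithm refers to $S$, so a single run satisfies the bound for all safe dialogues at once.

A round of PAIRED solves one linear program with $N^2$ nonnegative variables and $N+1$ constraints. Safety is also easy to test: $Q$ is safe exactly when there is a case $L$ such that each case $C$ has either $g_Q(L,C)>0$ or $g_Q(L,C)=G_Q(L,C)=0$. PAIRED therefore runs in polynomial time on rational data. A round of RIVAL, including McSherry's termination test, takes $O(Nm)$ arithmetic operations.

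Part (a) does not require regularity. It applies to finding all the cheapest members of a listed family of sets whose element weights lie in known closed intervals. It also applies to finding all the best of several models by buying labels for a fixed test set, when scores are sums over test items.

Importance weights are usually estimates, which suggests comparing a strategy with dialogues that do not depend on their exact values. For a regular measure and $0<\delta\le1$, call a safe dialogue $S$ *$\delta$-robust* if $C^*$ remains a most similar case in every completion of $Q_S$ whenever each $w_a$ is replaced by a weight in $[(1-\delta)w_a,(1+\delta)w_a]$.

**Corollary 1** *If the measure is regular and $S$ is $\delta$-robust, then the questions asked by PAIRED cost at most $c(S)/\delta$. When $1/\delta$ is an integer, no deterministic strategy achieves a smaller factor.*

**Proof** Let $C\notin rs(Q^*)$ and complete $Q_S$ with the values of $C$. The lead of $C^*$ over $C$ is then $g=g_{Q_S}(C^*,C)$. Write it as $P-P'$, where $P$ and $-P'$ are the sums of the positive and negative contributions of individual attributes. Each $a\notin S$ contributes $-D_a(C^*,C)$, so $P'\ge D_{A-S}(C^*,C)$ and

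$$G_{Q_S}(C^*,C)=g+2D_{A-S}(C^*,C)\le P+P'.$$

Robustness gives $(1-\delta)P\ge(1+\delta)P'$, that is, $g\ge\delta(P+P')$. Thus $\kappa(S)\le1/\delta$, and Theorem 4 applies.

The dialogues $S$ in Theorem 1 are $(1/M)$-robust, because $(1-1/M)(M+1)=(1+1/M)(M-1)$. This gives the lower bound. □

The next bound refers only to McSherry's original yardstick.

**Corollary 2** *Suppose the measure is regular, all scores $s_a(C,x)$ are integers, and all weights are at most an integer $W$. With unit costs, PAIRED asks at most $2Wk^2$ questions of a user whose optimal dialogue has length $k$. For every $W\ge1$ and even $k\ge2$, every deterministic strategy asks more than $Wk^2/4$ questions on some such instance.*

**Proof** If $k=0$, no questions are asked. Otherwise let $S$ be optimal and use the expression $(\ell+D)/(\ell-D)$ from Section 2.2. Both $\ell$ and $D$ are integers, and $D<\ell\le Wk$. Hence $\kappa(S)\le2Wk$, and Theorem 4 applies. For the lower bound, take $h=n=k/2$ in Theorem 1. □

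Corollary 2 resembles the classical quadratic bound on decision-tree depth in terms of certificate complexity [Buhrman and de Wolf, 2002]. That bound uses the longest optimal dialogue over all users, whereas here $k$ belongs to the user being questioned.

## 5 Attribute-Selection Strategies

We now show that the strategies in [McSherry, 2003] admit no bound in terms of length, spread and weights. All four stop as soon as the query is safe.

- CCBR1 asks in random order.
- CCBR2 asks in order of decreasing weight.
- CCBR3 maximizes the resulting variance in similarity among the cases that the target does not currently dominate.
- CCBR4 maximizes the resulting number of cases that the target dominates.

Here $C$ *dominates* $C'$ if $g_Q(C,C')>0$. CCBR3 and CCBR4 keep a target in $rs(Q)$ and assess each attribute as if the answer were the target's value.

We add CS, the direct adaptation of the current solution strategy of Boutilier *et al.* [2006]. It selects a case $C$ minimizing $\max_BG_Q(B,C)$ and a case $B$ attaining that maximum. It then asks about the unasked attribute with the largest $R_a(B,C)$.

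**Theorem 5** *For every $n\ge2$ there are a library of $n+2$ cases, with the overlap measure and weights 1, 5 and 11, and a user for whom the dialogue lengths are as follows, however ties are broken and targets are chosen.*

| Strategy | Questions asked |
|---|---|
| Optimal dialogue | 3 |
| PAIRED | at most 15 |
| RIVAL | at most 19 |
| CCBR1 | at least $(n+10)/2$ in expectation |
| CCBR2, CCBR3, CCBR4, CS | $n+1$ |

**Proof** The attributes are $a_0$ of weight 11, $b_1,\dots,b_8$ of weight 1, and $p_1,\dots,p_n$ of weight 5. The cases are $C_0,\dots,C_{n+1}$, and $C_i$ has value $i$ on $a_0$. For $1\le i\le n$, case $C_i$ has value 1 on every $b_j$ and on $p_i$. All other values are 0. The user answers 0 to every question.

*The optimum and the new strategies.* Every safe dialogue contains $a_0$, since $C_0$ and $C_{n+1}$ differ nowhere else. After $a_0$ alone, $C_{n+1}$ is dominated, and $C_0$ leads each of $C_1,\dots,C_n$ by 11 with a remaining distance of 13. Asking one $b_j$ changes these two numbers to 12 and 12, and asking two changes them to 13 and 11. Asking $p_i$ instead changes them to 16 and 8, but for $C_i$ only. As $n\ge2$, the optimal length is 3.

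For $S=\{a_0,b_1,\dots,b_8\}$, the lead over $C_{n+1}$ is fixed and the leads over $C_1,\dots,C_n$ range from 14 to 24. So $|S|=9$ and $\kappa(S)=12/7$. Theorem 4 gives the bounds $108/7<16$ and $2592/133<20$.

*CCBR1.* The expected position of $a_0$ among the $n+9$ attributes is $(n+10)/2$.

*The first question of the other four strategies.* CCBR2 chooses $a_0$ by weight. CS chooses it because any two distinct cases differ on it and it is the heaviest attribute.

For CCBR4, the target's value of $a_0$ produces at least one dominated case. With target $C_0$ it is $C_{n+1}$, and conversely. With target $C_i$, $1\le i\le n$, it is any other $C_j$ with $1\le j\le n$, since $11>10$. Any other attribute gives a lead of at most 5 against a remaining distance of at least 11, and so produces none.

For CCBR3, the variance over a fixed set of cases is proportional to the sum of squared differences over its pairs. This sum is $121(n+1)$ for $a_0$, $25(n+1)$ for each $p_i$, and $2n$ for each $b_j$. So all four strategies begin with $a_0$. From then on $rs(Q)=\{C_0\}$, and $C_0$ is the target.

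*Later questions.* Suppose that only $a_0$ and some of the $p_i$ have been asked. Call $C_i$ *live* if $p_i$ is unasked, and suppose that $q\ge1$ cases are live. The query is not safe, and the cases not dominated by $C_0$ are $C_0$ and the live cases. Each strategy next asks one of the remaining $p_i$:

- CCBR2 does so by weight.
- For CCBR4, $p_i$ adds one dominated case, while $b_j$ adds none.
- For CCBR3, $b_j$ gives the sum $144q$. The attribute $p_i$ gives $256+121(q-1)+25(q-1)=146q+110$, which is larger.
- For CS, $\max_BG_Q(B,C_0)=2$, attained exactly by the live cases, while $G_Q(C_0,C)\ge11$ for every $C\ne C_0$. So CS compares $C_0$ with a live $C_i$, and their heaviest unasked difference is $p_i$.

By induction, each of these strategies asks all of $p_1,\dots,p_n$, and then the query is safe. □

After the first question, RIVAL examines the same kind of pair as CS, namely $C_0$ and a live case. The difference is that credit accumulates. No $b_j$ is ever the largest difference within such a pair, but each $b_j$ earns credit from every one of them.

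## 6 Conclusions

For additive similarity measures, one safe strategy comes within a factor $\kappa$ of every hindsight dialogue of spread $\kappa$, regardless of the number of cases and attributes. At integer spreads, no deterministic strategy can do better. For regular measures, a factor of $2\kappa$ needs only the target case, its strongest rival, and a running credit for each attribute.

These are worst-case results, and we report no experiments. With only eight attributes, as in McSherry's libraries, the bounds may well exceed the length of a full query. They matter when there are many attributes and few are needed for any one user. Two questions remain open: the exact deterministic factor at non-integer spreads, and the best randomized factor, which at integer spreads lies between $(\kappa+1)/2$ and $\kappa$.
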